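\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}

\title{\bf Kidney Exchange with Dual Donors:\\ Tight Approximation Bounds in the Chain Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In kidney exchange with dual donors, a patient who receives one kidney may contribute two, so branching chains of transplants can grow out of the exchange cycles. Caragiannis, Gawron, Hansen, and Zhang introduced the problem $(k,\ell)$-DDKE of serving as many patients as possible with cycles of length at most $k$ and chains of length at most $\ell$. They proved APX-hardness and asked whether, for $k=\infty$ and $\ell=1$, one can beat the $1/2$-approximation that uses no chains.

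We determine how the best polynomial-time approximation ratio depends on the chain length, assuming $\mathrm{P}\neq\mathrm{NP}$. With unrestricted cycles, the best constant ratio is exactly $2^{-\ell}$ for every fixed $\ell\geq1$, and it is attained without chains. In particular, the answer to their question is negative. With any fixed cycle bound $k\geq2$, the best ratio is $\Theta(1/\ell)$, which is exponentially better. Here we give a $1/(k+\ell)$-approximation that runs in polynomial time for fixed $k$ and $\ell$, and we prove that ratio $C/\ell$ is NP-hard for an absolute constant $C$ and all sufficiently large $\ell$, even if every cycle of the input has length two.
\end{abstract}

\section{Introduction}

Many patients who need a kidney have a willing living donor with whom they are medically incompatible. Kidney exchange programs pool such patients and arrange cycles in which the donor of each patient gives to the next patient~\cite{RSU04,RSU05}. The complexity of clearing the pool depends on the permitted cycle length. The maximum number of transplants can be computed in polynomial time if only $2$-cycles are allowed or if all cycles are allowed, and the problem is APX-hard for every fixed bound in between~\cite{ABS07,BMR09}.

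Some patients have two donors who are both prepared to donate. If such a patient is served on a cycle, the second donor can start a chain of further transplants, and this chain can branch whenever it reaches another patient with two donors. With chains of length $\ell$, the number of transplants may grow by a factor of up to $2^\ell$. This paper asks how much of that gain an efficient algorithm can secure.

\subsection{Approximating dual-donor kidney exchange}

Caragiannis, Gawron, Hansen, and Zhang~\cite{CGHZ26} formalized this setting as the problem $(k,\ell)$-DDKE, where $k$ bounds the cycle length and $\ell$ the chain length. For all $2\leq k\leq\infty$ and $1\leq\ell<\infty$, they showed that ratios above $4063/4064$ are NP-hard to achieve. They gave a ratio approaching $36/67$ for $(2,1)$-DDKE. For $(\infty,1)$-DDKE, they noted that the best allocation without chains is a $1/2$-approximation and asked whether this can be improved. For longer chains, treating each cycle with its attached chains as one set in weighted set packing~\cite{Berman00} gives a ratio of order $1/(k2^\ell)$. The known bounds thus left the whole range between exponential decay in $\ell$ and a constant close to one.

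We close this gap in $\ell$. The answer depends on whether cycles are bounded. Throughout, $\ell$ and any finite $k$ are constants, not part of the input.
\begin{itemize}
\item \emph{Unrestricted cycles.} For every $\ell\geq1$, the best allocation without chains is a $2^{-\ell}$-approximation for $(\infty,\ell)$-DDKE, and every larger constant ratio is NP-hard (Theorems~\ref{thm:unrestricted} and~\ref{thm:baseline}). In fact, it is NP-hard to tell whether chains multiply the number of transplants by at least $2^\ell-\eps$ or by at most $1+\eps$.
\item \emph{Bounded cycles.} For every finite $k\geq2$, local search gives a $1/(k+\ell)$-approximation (Theorem~\ref{thm:local}). Ratio $C/\ell$ is NP-hard for an absolute constant $C$ and all sufficiently large $\ell$ (Theorem~\ref{thm:bounded}). These bounds match up to a constant factor whenever $k=O(\ell)$, which includes the cycle bounds $2$ and $3$ used in practice.
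\end{itemize}
So the two cases that are tractable without chains, $k=2$ and $k=\infty$, are exponentially far apart with chains.

Both reductions start from a covering step that loses nothing on satisfiable inputs and otherwise shrinks a fraction $\alpha$ to about $\alpha-\alpha^2/4$. After $h$ repetitions, a fraction $O(1/h)$ remains. With unrestricted cycles, we can nest any constant number of repetitions inside one long cycle. With bounded cycles, the repetitions must lie along the chains, and each uses $\Theta(\log\ell)$ of the available length. This gives only $O(\log\ell/\ell)$.

To remove the logarithm, we make chains cross in grids, each of which stops about half of them. The difficulty is that two chains that would meet can instead swap their continuations. We arrange that such a swap puts one chain ahead of schedule and the other behind. The delays are assigned along a binary search tree, so that no time saved elsewhere can make up for a single delay. About $\log\log\ell$ grid stages fit within the length bound, and they supply the missing factor $\log\ell$.

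\subsection{Related work and comparison}

For exchanges with one donor per patient, Bir\'o, Manlove, and Rizzi~\cite{BMR09} and Luo et al.~\cite{LTWZ16} gave approximation algorithms and constant hardness bounds. Exchanges in which several donors give on behalf of one patient were studied by Farina, Dickerson, and Sandholm~\cite{FDS17} and by Feigenbaum~\cite{Feigenbaum22}. The closest work is~\cite{CGHZ26}, whose model we use unchanged. That paper also rules out constant ratios when $\ell=\infty$, as Chandrasekaran et al.~\cite{CGIKLZ19} do for the related problem of finding a largest binary tree in an acyclic digraph. Those reductions use trees whose depth grows with the input, so they do not apply to fixed $\ell$.

Our covering step uses the partition systems of Lund and Yannakakis~\cite{LY94} and Feige~\cite{Feige98}. Nesting such a step and analyzing it like a critical branching process follows the lower bounds for group Steiner tree of Halperin et al.~\cite{HKKSW07} and Halperin and Krauthgamer~\cite{HK03}. Those bounds carry over to submodular orienteering~\cite{CP05}. Chekuri et al.~\cite{CRSVZ26} recently transferred them to submodular maximization over bipartite perfect matchings, and hence over cycle covers, under assumptions stronger than $\mathrm{P}\neq\mathrm{NP}$. A large gap in coverage does not by itself give our threshold, because the patients on the cycle also count. We need a good cycle on which essentially every patient covers something new, and we construct one directly.

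Packing sets of size $d$ is hard to approximate within a factor nearly linear in $d$~\cite{HSS06}. This does not transfer directly to chains, which can be recombined wherever they meet. Forcing paths to meet in a planar grid is a classical device for disjoint paths~\cite{GVY97}. It was combined with length bounds by Guruswami et al.~\cite{GKRSY03} and Baier et al.~\cite{Baier10}. What we add is a way to use many such grids in sequence under one constant length bound.

\section{Preliminaries}

Logarithms are to base two. We restate the model of~\cite{CGHZ26} in terms of parents and depths.

\begin{definition}[Allocations]
An instance consists of patients, each with at most two \emph{proxy donors}, and a set of compatible patients for each donor. An \emph{allocation} $M$ selects a set of \emph{served} patients and assigns to each a distinct compatible donor who belongs to a served patient. We write $|M|$ for the number of served patients. The \emph{parent} of a served patient $p$ is the patient whose donor gives to $p$.
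\end{definition}

Each connected component of the parent relation consists of one cycle with trees attached to it. The \emph{length} of a cycle is its number of patients. The \emph{depth} of a served patient is the number of parent steps needed to reach the cycle.

\begin{definition}[Dual-donor kidney exchange]
A \emph{$(k,\ell)$-allocation} is an allocation in which all cycles have length at most $k$ and all depths are at most $\ell$. The problem $(k,\ell)$-DDKE asks for a $(k,\ell)$-allocation of the maximum size, denoted by $\OPT_{k,\ell}$. A \emph{$\rho$-approximation} returns one of size at least $\rho\cdot\OPT_{k,\ell}$.
\end{definition}

Our reductions start from Label Cover. The following form is obtained from the PCP theorem by applying Raz's parallel repetition theorem~\cite{Raz98} to Feige's 3SAT-5 formulas~\cite{Feige98}.

\begin{theorem}[Label Cover]\label{thm:lc}
There is a constant $0<\gamma\leq1$ such that the following holds for every fixed integer $r\geq1$, with $\delta=2^{-\gamma r}$. We are given a bipartite graph with sides $X$ and $Y$, whose nodes have degree $3^r$ and $5^r$, respectively. Each edge $e$ has a map $\pi_e:\Sigma\to\Gamma$, where $|\Sigma|=7^r$ and $\Gamma=\F_2^r$. Labelings $\psi:X\to\Sigma$ and $\chi:Y\to\Gamma$ \emph{satisfy} $e=xy$ if $\pi_e(\psi(x))=\chi(y)$. It is NP-hard to distinguish \emph{yes-instances}, where some labelings satisfy all edges, from \emph{no-instances}, where all labelings satisfy at most a fraction $\delta$ of the edges.
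\end{theorem}

We access such an instance through tests. Let $\cF$ be either the family of all functions $\Gamma\to\{0,1\}$ or the family of the $2^{r+1}$ affine ones. In both cases, the values of a random $f\in\cF$ are uniform and pairwise independent. Let $\F=\{\omega_1,\dots,\omega_{5^r}\}$ be the field with $5^r$ elements, and index the edges at each $y\in Y$ by $\F$.

\begin{definition}[Tests]
A \emph{test} is an element $\tau=(y,u,w,f)$ of $T=Y\times\F\times\F\times\cF$. Its $i$-th \emph{slot} is the edge $e_i$ at $y$ with index $u+\omega_iw$. The endpoint $x_i\in X$ of $e_i$ \emph{owns} the slot. If $x_i$ has label $a\in\Sigma$, the \emph{answer} of the slot is $f(\pi_{e_i}(a))$.
\end{definition}

All probabilities and expectations below refer to a uniformly random test.

\begin{lemma}[Properties of tests]\label{lem:tests}
Let $s=15^r|\cF|$ and $i\neq j$.
\begin{enumerate}[(a)]
\item Every $x\in X$ owns slot $i$ in exactly $s$ tests, so $|T|=s|X|$. Under any label of $x$, exactly half of these slots have answer $0$.
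\item A yes-instance has a labeling of $X$ under which all slots of each test have the same answer.
\item If $A\subseteq X$ and $|A|=\alpha|X|$, then $\Pr[x_i\in A\text{ and }x_j\in A]\geq\alpha^2$.
\item In a no-instance, $\Pr[\pi_{e_i}(\psi(x_i))=\pi_{e_j}(\psi'(x_j))]\leq\delta$ for all $\psi,\psi':X\to\Sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), the node $x$ has $3^r$ edges, each of them is slot $i$ for $5^r$ pairs $(u,w)$, and $f$ is arbitrary. For (b), take labelings that satisfy all edges. Every answer is then $f(\chi(y))$.

Given $y$, the edges $e_i$ and $e_j$ are independent and uniform among the edges at $y$. If $\alpha_y$ is the fraction of these edges with an endpoint in $A$, the probability in (c) is $\E[\alpha_y^2]\geq\alpha^2$. For (d), set $\chi(y)=\pi_e(\psi'(x))$ for a random edge $e=xy$ at each $y$. The probability in (d) is the expected fraction of edges satisfied by $\psi$ and $\chi$.
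\end{proof}

For $x\in X$ and $a\in\Sigma$, let $C(x,a)$ be the set of pairs $(\tau,i)$ such that $i\in\{1,2\}$, the node $x$ owns slot $i$ of $\tau$, and the answer under label $a$ is $i-1$. We call such a pair a \emph{claim} on $\tau$. By Lemma~\ref{lem:tests}(a), $|C(x,a)|=s$. Under the labeling of Lemma~\ref{lem:tests}(b), every test is claimed exactly once.

Finally, let $\phi(\alpha)=\alpha-\alpha^2/4$. This function is increasing, concave, and $1$-Lipschitz on $[0,1]$. Put $p_0=1$ and $p_{j+1}=\phi(p_j)$. Since $1/p_{j+1}\geq1/p_j+1/4$, we have
\begin{equation}\label{eq:p}
p_j\leq\frac{4}{j+4}.
\end{equation}

\section{Problem variants and their inapproximability}

\subsection{Unrestricted cycles}

In this subsection, $\cF$ is the family of all functions. We build an acyclic graph with colored nodes in which it is hard to find a path with many colors.

A \emph{traversal} of an acyclic graph is a path from a source to a sink. The \emph{parallel composition} of several graphs is their disjoint union. Their \emph{series composition} also has all arcs from the sinks of each graph to the sources of the next one.

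\begin{definition}[Colored graphs]
The graph $H_j$ has colors in $T^j$. The graph $H_0$ is a single node. To define $H_{j+1}$, let $B(x,a)$ be the series composition of one copy of $H_j$ for each claim $(\tau,i)\in C(x,a)$, with $\tau$ prepended to all colors in that copy. Let $B(x)$ be the parallel composition of the graphs $B(x,a)$ for $a\in\Sigma$. Then $H_{j+1}$ is the series composition of the graphs $B(x)$ for $x\in X$.
\end{definition}

A traversal of $H_{j+1}$ chooses a labeling of $X$ and then traverses one copy of $H_j$ for each of the $s|X|=|T|$ resulting claims. Hence every traversal of $H_j$ has exactly $|T|^j$ nodes, which is also the number of colors. The graph $H_j$ has $(|\Sigma||T|)^j$ nodes.

A test may be claimed more than once, so the induction has to treat several traversals together.

\begin{lemma}[Colors on traversals]\label{lem:colors}
In a yes-instance, some traversal of $H_j$ sees every color. In a no-instance, any $t\geq0$ traversals of $H_j$ together see at most a fraction
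\[
1-q_j^{\,t}+(4^j-1)\,t^2\delta
\]
of the colors, where $q_j=1-p_j$ and $0^0=1$.
\end{lemma}
\begin{proof}
Both statements hold for $j=0$. The first follows by induction, using the labeling that claims every test once.

For the second, consider $t$ traversals of $H_{j+1}$, with labelings $\psi_1,\dots,\psi_t$. For a test $\tau$, form the two lists
\[
\bigl(\pi_{e_1}(\psi_v(x_1))\bigr)_{v=1}^t
\qquad\text{and}\qquad
\bigl(\pi_{e_2}(\psi_v(x_2))\bigr)_{v=1}^t.
\]
Let $n_\tau\leq2t$ be the total number of claims on $\tau$. It counts the entries of the first list that $f$ maps to $0$ and the entries of the second list that $f$ maps to $1$. The colors beginning with $\tau$ are seen through $n_\tau$ traversals of copies of $H_j$. By induction, the fraction of all colors seen is at most
\begin{equation}\label{eq:induction}
\E\bigl[1-q_j^{\,n_\tau}\bigr]+4(4^j-1)\,t^2\delta.
\end{equation}

By Lemma~\ref{lem:tests}(d) and a union bound, the lists have a common entry with probability at most $t^2\delta$. Condition on edges $e_1,e_2$ for which they have none. Let $m_z$ be the number of occurrences of $z\in\Gamma$ in the lists, so that $\sum_zm_z=2t$. As $f$ is a uniformly random function, $n_\tau$ is a sum of independent variables, one for each $z$, equal to $0$ or $m_z$ with equal probability. By convexity of $\xi\mapsto\xi^{m_z}$, the conditional expectation of $q_j^{\,n_\tau}$ is
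\[
\prod_{z}\frac{1+q_j^{\,m_z}}{2}\;\geq\;\Bigl(\frac{1+q_j}{2}\Bigr)^{2t}=q_{j+1}^{\,t}.
\]
The equality holds because $(1-p_j/2)^2=1-\phi(p_j)$. Thus~\eqref{eq:induction} is at most $1-q_{j+1}^{\,t}+t^2\delta+4(4^j-1)t^2\delta$, which proves the bound for $j+1$.
\end{proof}

We now close the traversals into cycles and attach a reward to every color. A \emph{reward tree} with $R$ levels is a complete binary tree of $2^R-1$ patients. Each internal patient has two donors, one compatible with each child, and the leaves have no donors.

\begin{theorem}\label{thm:unrestricted}
For every fixed integer $\ell\geq1$ and every $0<\eps<1/2$, it is NP-hard to distinguish, among instances with $\OPT_{\infty,0}>0$, between
\[
\OPT_{\infty,\ell}\geq(2^\ell-\eps)\,\OPT_{\infty,0}
\qquad\text{and}\qquad
\OPT_{\infty,\infty}\leq(1+\eps)\,\OPT_{\infty,0}.
\]
Hence a $\rho$-approximation for $(\infty,\ell)$-DDKE is NP-hard for every constant $\rho>2^{-\ell}$.
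\end{theorem}
\begin{proof}
Let $\eta=2^{-\ell}\eps$. Choose $h\geq1$ with $4/(h+4)\leq\eta/2$, and then choose $r$ with $4^h\delta\leq\eta/2$. Both are constants, so $H_h$ can be built in polynomial time. Let $N=|T|^h$, and note that $N\geq2^r\geq1/\delta\geq1/\eta$.

The instance has a reward tree with $\ell$ levels for each of the $N$ colors. Its remaining patients, called the \emph{core}, are the nodes of $H_h$ and one \emph{hub}. Each core patient has a \emph{forward} donor. The forward donor of the hub is compatible with the sources of $H_h$, that of a sink with the hub, and that of any other node with its out-neighbors. Each node of $H_h$ also has a second donor, compatible only with the root of the tree of its color.

Consider a nonempty allocation. The trees contain no cycles, so some core patient is served. Core patients can receive only from forward donors, so the parent map permutes the served core patients. Every cycle passes through the hub. Therefore the served core patients are exactly the hub and the nodes of one traversal. A patient in a reward tree can be served only if this traversal sees the color of the tree. Conversely, the trees of all colors seen can be served completely within depth $\ell$. In particular, $\OPT_{\infty,0}=N+1$.

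In a yes-instance, Lemma~\ref{lem:colors} gives $\OPT_{\infty,\ell}=1+2^\ell N$. This is at least $(2^\ell-\eps)(N+1)$, since $\eps N\geq2^\ell$. In a no-instance, the lemma with $t=1$ and~\eqref{eq:p} show that a traversal sees at most $(p_h+4^h\delta)N\leq\eta N$ colors. Then $\OPT_{\infty,\infty}\leq N+1+2^\ell\eta N\leq(1+\eps)(N+1)$.

For the last statement, choose $\eps$ with $\rho(2^\ell-\eps)>1+\eps$.
\end{proof}

\subsection{Bounded cycles}

In this subsection, $\cF$ is the family of affine functions, so $s=2\cdot30^r$. We describe gadgets as acyclic graphs on patients.

\begin{definition}[Networks and routings]
A \emph{network} is an acyclic digraph whose nodes are patients of two kinds. A \emph{selector} has one donor, compatible with all its out-neighbors. A \emph{splitter} has two out-neighbors and one donor for each. The sources are called \emph{inputs} and the sinks \emph{outputs}. A \emph{routing} from a set $A$ of inputs is a family of node-disjoint out-trees, rooted at the nodes of $A$, in which every selector has at most one child.
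\end{definition}

The length of a path is its number of arcs. A \emph{wire} is a path whose internal nodes are new selectors. A \emph{fan} with $t$ leaves is a binary out-tree with fewer than $4t$ nodes whose $t$ leaves all have depth $\lceil\log t\rceil$. Its branching nodes are splitters. All other nodes of our gadgets are selectors.

The \emph{merging gadget} has inputs $X$ and outputs $T$. For every $a\in\Sigma$, the input $x$ has an arc to the root of a new fan with $s$ leaves. These leaves correspond to the claims $(\tau,i)\in C(x,a)$, and each has an arc to its output $\tau$. Every input--output path has length $\lceil\log s\rceil+2$, which we call the \emph{nominal length} of the gadget.

\begin{lemma}[Merging gadget]\label{lem:merge}
In a yes-instance, some routing from all inputs reaches all outputs. In a no-instance, a routing from a fraction $\alpha$ of the inputs reaches at most a fraction $\phi(\alpha)+\delta$ of the outputs.
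\end{lemma}
\begin{proof}
In a yes-instance, use the labeling that claims every test once.

In a no-instance, consider a routing from $A$. Each input enters at most one fan and thereby chooses a label. Extend these choices to a labeling of $X$. For $i\in\{1,2\}$, let $E_i$ be the event that $x_i\in A$ and slot $i$ has answer $i-1$. The output $\tau$ is reached only if $E_1$ or $E_2$ holds, and $\Pr[E_i]=\alpha/2$. By Lemma~\ref{lem:tests}(c) and (d), with probability at least $\alpha^2-\delta$ both owners lie in $A$ and their labels have different projections. The two answers are then independent. Hence $\Pr[E_1\cup E_2]\leq\alpha-(\alpha^2-\delta)/4$.
\end{proof}

The \emph{crossing gadget} has positive integer parameters $D\leq5^r$, $g$, and $\sigma$. We call $\sigma$ its \emph{delay}. It consists of three parts; see Figure~\ref{fig:grid}.
\begin{enumerate}
\item \emph{Grids.} Each test $\tau$ has two grids $G_{\tau,0}$ and $G_{\tau,1}$. A grid has nodes $(i,c)$ for rows $1\leq i\leq D$ and columns $1\leq c\leq gD$, with arcs from $(i,c)$ to $(i+1,c)$ and $(i,c+1)$ whenever these exist. Row $i$ and columns $(i-1)g+1,\dots,ig$ belong to slot $i$.

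\item \emph{Inputs.} The inputs are $X$. For every $a\in\Sigma$, the input $x$ has an arc to the root of a new fan with $(g+1)Ds$ leaves. This fan has $g+1$ leaves for each pair $(\tau,i)$ such that $i\leq D$ and $x$ owns slot $i$ of $\tau$. Let $b$ be the answer of that slot under $a$. One of these leaves has a \emph{row wire} of length $i+1$ to the node $(i,1)$ of $G_{\tau,b}$. For each column $c$ of slot $i$, another leaf has a \emph{column wire} of length $c+1+\sigma$ to the node $(1,c)$ of the other grid $G_{\tau,1-b}$.

\item \emph{Outputs.} Each test has $2gD$ outputs, shared by its two grids. For each row $i$, there is a fan whose $g$ leaves are \emph{row outputs}. In both grids, the node $(i,gD)$ has a wire of length $D-i+1+\sigma$ to the root of this fan. For each column $c$, there is one \emph{column output}. In both grids, the node $(D,c)$ has a wire of length $gD-c+1+\lceil\log g\rceil$ to it.
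\end{enumerate}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,
  pat/.style={circle,draw,inner sep=2.2pt},
  outp/.style={circle,draw,double,inner sep=2.2pt}]
\foreach \yy in {1,2}{
  \foreach \xx in {1,2,3,4}{\node[pat] (g\yy-\xx) at (\xx,-\yy) {};}
}
\foreach \yy in {1,2}{
  \foreach \xx/\zz in {1/2,2/3,3/4}{\draw[->] (g\yy-\xx)--(g\yy-\zz);}
  \draw[->,dashed] (-0.3,-\yy)--(g\yy-1);
  \node[pat] (f\yy) at (5.8,-\yy) {};
  \draw[->,dashed,very thick] (g\yy-4)--(f\yy);
  \node[outp] (a\yy) at (6.8,-\yy+0.25) {};
  \node[outp] (b\yy) at (6.8,-\yy-0.25) {};
  \draw[->] (f\yy)--(a\yy);
  \draw[->] (f\yy)--(b\yy);
}
\foreach \xx in {1,2,3,4}{
  \draw[->] (g1-\xx)--(g2-\xx);
  \draw[->,dashed,very thick] (\xx,0.3)--(g1-\xx);
  \node[outp] (o\xx) at (\xx,-3.1) {};
  \draw[->,dashed] (g2-\xx)--(o\xx);
}
\node at (2.5,0.6) {\small column wires};
\node[left] at (-0.3,-1.5) {\small row wires};
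\node[right] at (7.1,-1.5) {\small row outputs};
\node at (2.5,-3.6) {\small column outputs};
\end{tikzpicture}
\caption{One grid of the crossing gadget for $D=g=2$. Dashed arrows are wires, and the thick ones include the delay $\sigma$.}
\label{fig:grid}
\end{figure}

Every input--output path passes through exactly one grid. Counted from the leaf of its input fan, it reaches the grid node $(i,c)$ after $i+c$ arcs if it enters by a row wire, and after $i+c+\sigma$ arcs if it enters by a column wire. Define the nominal length of the gadget as
\begin{equation}\label{eq:lambda}
\lambda=\lceil\log((g+1)Ds)\rceil+(g+1)D+\lceil\log g\rceil+\sigma+2.
\end{equation}
The lengths of the input--output paths are then as follows.
\begin{center}
\begin{tabular}{l|cc}
 & ends in a row output & ends in a column output\\ \hline
enters by a row wire & $\lambda$ & $\lambda-\sigma$ (\emph{fast})\\
enters by a column wire & $\lambda+\sigma$ (\emph{slow}) & $\lambda$
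\end{tabular}
\end{center}

\begin{lemma}[Crossing gadget]\label{lem:cross}
In a yes-instance, some routing from all inputs reaches all outputs by paths of length $\lambda$. In a no-instance with $\delta\leq1/(4D^2)$, a routing from a fraction $\alpha$ of the inputs that contains no slow path reaches at most a fraction
\[
\frac12\left(\Bigl(1+\frac2g\Bigr)\alpha+\frac gD\right)
\]
of the outputs.
\end{lemma}
\begin{proof}
In a yes-instance, use the labeling of Lemma~\ref{lem:tests}(b). If the common answer of $\tau$ is $b$, route straight along all rows of $G_{\tau,b}$ and all columns of $G_{\tau,1-b}$.

In a no-instance, consider a routing from $A$ and discard all branches that lead to no output. As before, extend the choices of the inputs to a labeling of $X$. For a test $\tau$, let $n_b$ be the number of slots $i\leq D$ that have their owner in $A$ and answer $b$.

Wires and grids consist of selectors, so the routing passes through $G_{\tau,b}$ along node-disjoint paths. At most $n_b$ of them enter by row wires, and at most $gn_{1-b}$ by column wires. If none enters by a column wire, they lead to at most $gn_b$ outputs. Otherwise, since no path is slow, every path that enters by a column wire leaves toward a column output, and so joins the top row to the bottom row. In a rectangular grid, such a path meets every path from the first column to the last. Hence no path leaves toward a row output, and at most $n_b+gn_{1-b}$ outputs are reached.

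In both cases, $G_{\tau,b}$ accounts for at most $g\max\{n_0,n_1\}+n_b$ outputs. The two grids together account for at most
\begin{equation}\label{eq:grids}
(g+1)(n_0+n_1)+g\,|n_0-n_1|.
\end{equation}

We have $\E[n_0+n_1]=\alpha D$. Write $n_0-n_1=\sum_{i\leq D}\xi_i$, where $\xi_i=0$ if $x_i\notin A$, and otherwise $\xi_i=(-1)^b$ for the answer $b$ of slot $i$. Then $\E[\xi_i^2]=\alpha$. For $i\neq j$, different projections give independent uniform answers, so $\E[\xi_i\xi_j]\leq\delta$ by Lemma~\ref{lem:tests}(d). By the Cauchy--Schwarz and AM--GM inequalities,
\[
\frac{\E|n_0-n_1|}{D}\leq\sqrt{\frac\alpha D+\delta}\leq\sqrt{\frac\alpha D}+\frac1{2D}
\leq\frac{\alpha}{2g}+\frac{g}{2D}+\frac1{2D}\leq\frac\alpha g+\frac gD.
\]
Taking the expectation of~\eqref{eq:grids} and dividing by $2gD$ proves the lemma.
\end{proof}

We now combine the gadgets into one network. Let $L$ be a sufficiently large integer. All constants hidden in asymptotic notation below are absolute. Let $r$ be the least integer with $\delta=2^{-\gamma r}\leq L^{-3}$. Then $s$ and $|\Sigma|$ are $L^{O(1)}$, and $5^r\geq L^3$. Set
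\[
h=\Bigl\lceil\frac{L}{\log L}\Bigr\rceil,\qquad
m=\lfloor\log\log L\rfloor-1,\qquad
R=\lfloor L^{1/4}\rfloor,\qquad
g_j=j^2,\qquad
D_j=\Bigl\lceil\frac{j^4L}{2^j}\Bigr\rceil.
\]
We have $\frac14\log L<2^m\leq\frac12\log L$ and $D_j\leq21L$. In particular, $D_j\leq5^r$ and $\delta\leq1/(4D_j^2)$.

The network has $h+m$ stages. The first $h$ use merging gadgets. The last $m$ have \emph{ranks} $m,m-1,\dots,1$, in this order, and the stage of rank $j$ uses crossing gadgets with $D=D_j$ and $g=g_j$. Let $O_t$ be the output set of a gadget of stage $t$; it does not depend on the delay. For $0\leq t\leq h+m$, create the nodes
\[
V_t=O_1\times\dots\times O_t\times X^{h+m-t}.
\]
Stage $t$ acts on coordinate $t$. For every way of fixing the other coordinates, it has one copy of its gadget, whose inputs and outputs are the corresponding nodes of $V_{t-1}$ and $V_t$. The inputs of these copies partition $V_{t-1}$, and their outputs partition $V_t$.

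It remains to choose the delays. For the coordinate set by the stage of rank $i$, let $z_i=0$ if it is a row output and $z_i=1$ if it is a column output. In a copy of rank $j$, the bits $z_m,\dots,z_{j+1}$ are fixed. We give this copy the delay
\begin{equation}\label{eq:delay}
\sigma=R\cdot2^{\nu_j},\qquad\text{where}\quad\nu_j=2^{j-1}+\sum_{i>j}z_i2^{i-1}.
\end{equation}
Since $\nu_j<2^m$, every delay is at most $L^{3/4}$. In each stage, we subdivide the arcs leaving the inputs so that all copies have the same nominal length, namely the largest one in that stage. Let $\Lambda$ be the sum of the nominal lengths of the stages.

\begin{lemma}[Path lengths]\label{lem:lengths}
We have $\Lambda=O(L)$. A path from $V_0$ to $V_{h+m}$ that is slow in at least one gadget has length at least $\Lambda+2R$.
\end{lemma}
\begin{proof}
The merging stages contribute $h\cdot O(\log L)=O(L)$. By~\eqref{eq:lambda}, the crossing stages contribute
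\[
\sum_{j=1}^m\Bigl((j^2+1)D_j+O(L^{3/4})\Bigr)=O(L),
\]
because $\sum_jj^62^{-j}$ converges.

Now fix a path. No coordinate changes after its own stage, so the bits $z_i$ that determine the delays along the path are those of its last node. Let $Z=\sum_{i=1}^mz_i2^{i-1}$. If the path is fast at rank $j$, then $z_j=1$, and~\eqref{eq:delay} gives $1\leq\nu_j\leq Z$. If it is slow at rank $j$, then $z_j=0$, and so $\nu_j\geq Z+1$. The numbers $\nu_j$ are distinct, since $\nu_j$ is an odd multiple of $2^{j-1}$. All fast passages together therefore save at most $R\sum_{\nu=1}^Z2^\nu=R(2^{Z+1}-2)$ arcs. A single slow passage adds at least $R\,2^{Z+1}$ arcs.
\end{proof}

\begin{lemma}[Combined network]\label{lem:network}
In a yes-instance, some routing from $V_0$ reaches all of $V_{h+m}$ by paths of length $\Lambda$. In a no-instance, every routing reaches at most a fraction $594/L$ of $V_{h+m}$ by paths of length less than $\Lambda+2R$.
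\end{lemma}
\begin{proof}
For a yes-instance, use the routings of Lemmas~\ref{lem:merge} and~\ref{lem:cross} in all copies.

For a no-instance, keep only the paths of the routing that lead from $V_0$ to $V_{h+m}$ and have length less than $\Lambda+2R$. Their union is a routing, and by Lemma~\ref{lem:lengths} it contains no slow path in any gadget. Let $\alpha_t$ be the fraction of $V_t$ that it contains. Then $\alpha_{t-1}$ and $\alpha_t$ are the averages, over the copies in stage $t$, of the fractions of inputs used and of outputs reached.

For $t\leq h$, Lemma~\ref{lem:merge} and the concavity of $\phi$ give $\alpha_t\leq\phi(\alpha_{t-1})+\delta$. As $\phi$ is increasing and $1$-Lipschitz, induction gives $\alpha_t\leq p_t+t\delta$. By~\eqref{eq:p},
\[
\alpha_h\leq\frac4h+h\delta\leq\frac{5\log L}{L}.
\]
For $0\leq j\leq m$, put $\beta_j=2^{-j}\alpha_{h+m-j}$. Since $2^m>\frac14\log L$, we have $\beta_m\leq20/L$. Averaging Lemma~\ref{lem:cross} over the copies of rank $j$ gives
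\[
\beta_{j-1}\leq\Bigl(1+\frac{2}{g_j}\Bigr)\beta_j+\frac{g_j}{2^jD_j}
\leq\Bigl(1+\frac{2}{j^2}\Bigr)\beta_j+\frac{1}{j^2L}.
\]
Finally, $\prod_{j\geq1}(1+2/j^2)\leq e^{\pi^2/3}<27$ and $\sum_{j\geq1}1/j^2<2$. Hence $\alpha_{h+m}=\beta_0\leq27\cdot22/L=594/L$.
\end{proof}

\begin{theorem}\label{thm:bounded}
There are absolute constants $C$ and $\ell_0$ such that, for every fixed integer $\ell\geq\ell_0$ and every $2\leq k\leq\infty$, a $(C/\ell)$-approximation for $(k,\ell)$-DDKE is NP-hard. This holds even on instances whose only cycles are pairwise disjoint $2$-cycles.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:lengths}, there is an absolute constant $K$ with $\Lambda+R\leq KL$ for all large $L$. Build the network for $L=\lfloor\ell/K\rfloor$.

We feed its inputs using the altruistic donor gadget of~\cite{CGHZ26}. For each $v\in V_0$, add a new $2$-cycle and give one of its patients a second donor. This donor starts a wire to $v$ of length $\ell-\Lambda-R+1\geq1$, measured from the cycle. Make every node of $V_{h+m}$ the root of its own reward tree with $R$ levels. For fixed $\ell$, the instance can be built in time polynomial in $|X|$. Its only cycles are the new $2$-cycles.

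Let $N=|V_{h+m}|$, and let $W=(2^R-1)N$ be the number of patients in reward trees. Every gadget has at most $L^{O(1)}|X|$ nodes, so stage $t$ has at most $L^{O(1)}|V_{t-1}|$ nodes. Also $|V_{t-1}|\leq N$, since every gadget has at least as many outputs as inputs. Including the new cycles and wires, there are thus at most $L^{O(1)}N$ patients outside the reward trees. As $R=\lfloor L^{1/4}\rfloor$, this is at most $W/L$ for large $L$.

In a yes-instance, select all $2$-cycles and use the routing of Lemma~\ref{lem:network}. Every node of $V_{h+m}$ gets depth $\ell-R+1$, so all reward trees can be served within depth $\ell$. Hence $\OPT_{k,\ell}\geq W$.

In a no-instance, consider any $(k,\ell)$-allocation. Its restriction to the network is a routing from the served nodes of $V_0$, all of which have depth $\ell-\Lambda-R+1$. Every served node of $V_{h+m}$ is therefore reached by a path of length at most $\Lambda+R-1$. By Lemma~\ref{lem:network}, at most a fraction $594/L$ of the reward trees have their root served, and no patient in any other reward tree is served. Hence $\OPT_{k,\ell}\leq595W/L$. Since $L\geq\ell/(2K)$, the theorem follows with $C=1200K$.
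\end{proof}

\section{Algorithmic results}

We now give the matching algorithms. For unrestricted cycles, the observation made in~\cite{CGHZ26} for $\ell=1$ extends to all chain lengths.

\begin{theorem}\label{thm:baseline}
An optimal $(\infty,0)$-allocation can be computed in polynomial time and is a $2^{-\ell}$-approximation for $(\infty,\ell)$-DDKE.
\end{theorem}
\begin{proof}
Without chains, the two donors of a patient can be merged into one. The problem is then classical kidney exchange with unrestricted cycles, which reduces to weighted bipartite matching~\cite{ABS07}. In an $(\infty,\ell)$-allocation, a patient on a cycle has at most one child off the cycle. This child is the root of a binary tree with at most $2^\ell-1$ patients. So the cycles contain at least a fraction $2^{-\ell}$ of the served patients.
\end{proof}

For finite $k$, call a $(k,\ell)$-allocation with a single component a \emph{structure}. A structure may have $k2^\ell$ patients, which is why set packing loses an exponential factor. However, each patient depends on few others. The \emph{ancestors} of a served patient $p$ are $p$, the parent of $p$, the parent of that patient, and so on. There are at most $k+\ell$ of them. When inserting a new structure, we therefore remove only the patients who lose an ancestor.

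The algorithm starts with the empty allocation $M$. To \emph{insert} a structure $S$, it performs two steps:
\begin{itemize}
\item Remove from $M$ every patient who has an ancestor, in $M$, that is served by $S$.
\item Add $S$ to the remaining allocation.
\end{itemize}
The algorithm repeatedly makes an insertion that increases $|M|$, and stops when there is none.

\begin{theorem}\label{thm:local}
For all integers $k\geq2$ and $\ell\geq0$, this algorithm is a $1/(k+\ell)$-approximation for $(k,\ell)$-DDKE. On instances with $n$ patients, it runs in time $n^{O(k2^\ell)}$.
\end{theorem}
\begin{proof}
A patient who survives the first step keeps all their ancestors. The survivors thus form a $(k,\ell)$-allocation. It shares no patient with $S$, and hence no donor, so every insertion is feasible. There are $n^{O(k2^\ell)}$ structures to try and at most $n$ improvements.

Let $M$ be the final allocation. For each patient $v$, let $w(v)$ be the number of patients served by $M$ who have $v$ as an ancestor. Then $\sum_vw(v)\leq(k+\ell)|M|$. Inserting $S$ removes at most $\sum_{v\in S}w(v)$ patients and adds $|S|$. Since no insertion improves $M$, every structure satisfies $|S|\leq\sum_{v\in S}w(v)$. The components of an optimal allocation are disjoint structures. Summing over them gives
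\[
\OPT_{k,\ell}\leq\sum_vw(v)\leq(k+\ell)|M|.\qedhere
\]
\end{proof}

Theorems~\ref{thm:unrestricted}, \ref{thm:bounded}, \ref{thm:baseline}, and~\ref{thm:local} combine as follows.

\begin{corollary}
Assume $\mathrm{P}\neq\mathrm{NP}$. Let $\rho(k,\ell)$ be the supremum of the constant ratios achievable in polynomial time for $(k,\ell)$-DDKE. There is an absolute constant $C'$ such that, for all integers $\ell\geq1$ and $k\geq2$,
\[
\rho(\infty,\ell)=2^{-\ell}
\qquad\text{and}\qquad
\frac1{k+\ell}\leq\rho(k,\ell)\leq\frac{C'}{\ell}.
\]
\end{corollary}

\begin{remark}
The mechanism MSWC of~\cite{CGHZ26} returns an optimal allocation without chains. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm for $(\infty,\ell)$-DDKE has a better constant ratio, whatever its incentive properties. Their randomized mechanism RSW approaches optimal welfare, but it solves the problem exactly. A randomized polynomial-time mechanism with constant expected ratio above $2^{-\ell}$ would imply $\mathrm{NP}=\mathrm{RP}$, since repeated runs would decide the gap problem of Theorem~\ref{thm:unrestricted} with one-sided error.
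\end{remark}

\section{Conclusion and open problems}

Assuming $\mathrm{P}\neq\mathrm{NP}$, the best constant ratio for dual-donor kidney exchange with chains of length $\ell$ is $2^{-\ell}$ when cycles are unrestricted, and it is $\Theta(1/\ell)$ for every fixed cycle bound. These are worst-case statements, and they are consistent with the gains that~\cite{CGHZ26} observes on random instances.

Three questions remain. First, the constants in Theorem~\ref{thm:bounded} are large, so our results do not narrow the gap for small cases such as $(2,1)$-DDKE. Second, we have not determined the dependence on a finite $k$ that is much larger than $\ell$. Third, we make no incentive claim for the local search algorithm, which may drop a patient it served earlier. Is there a polynomial-time mechanism with ratio $\Omega(1/\ell)$ for fixed $k$ under which no patient gains by hiding a donor?

\end{document}
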